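# Divergence of the inexact ASSS iteration with unpreconditioned CG inner solves on fine uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ASSS iteration for time-periodic parabolic optimal control converges unconditionally when its subsystems are solved exactly. We show that this does not extend to its inexact version. We work in exact arithmetic, with bilinear elements on a uniform mesh of the unit square and a regularization parameter $\nu\le1$. The subsystems are solved by unpreconditioned global CG, started from zero and stopped at a relative residual $\varepsilon\in(0,1)$. For the recommended shift and fixed $\varepsilon$, $\nu$ and frequency $\omega$, the iteration diverges on all sufficiently fine meshes, for every initial residual with no vanishing discrete sine component. The growth factor per step has exact order $\varepsilon\eta/h^2$, where $\eta=\sqrt{\nu/(1+\nu\omega^2)}$. For such residuals, no shift gives a convergence factor below $1-O(h^2/(\varepsilon\eta))$. The proof combines a lower bound for the leading coefficient of the last CG polynomial with a discrete version of Jensen's inequality.

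## 1 Introduction

For a desired state $y_d(x)e^{i\omega t}$, distributed control of the time-periodic heat equation reduces to

$$
\min_{y,u}\ \frac12\int_\Omega|y-y_d|^2dx+\frac\nu2\int_\Omega|u|^2dx,\qquad i\omega y-\Delta y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega .
$$

Let $M$ and $K$ be the finite element mass and stiffness matrices. After elimination of the control, the optimality conditions read

$$
\begin{pmatrix}M&\sqrt\nu(K-i\omega M)\\ \sqrt\nu(K+i\omega M)&-M\end{pmatrix}
\begin{pmatrix}\bar y\\ \bar q\end{pmatrix}=\begin{pmatrix}M\bar y_d\\0\end{pmatrix}.
$$

Salkuyeh [1] transformed this into the real system

$$
\mathcal B\mathbf x\equiv(\mathcal M+\mathcal G\mathcal K)\mathbf x=\mathbf b,\qquad
\mathcal M=I_4\otimes M,\quad \mathcal K=\eta I_4\otimes K,\quad \mathcal G=G\otimes I. \tag{1}
$$

Here $\eta=\sqrt{\nu/(1+\nu\omega^2)}$, and $G\in\mathbb R^{4\times4}$ satisfies $G^T=-G$ and $G^2=-I$. The right-hand side is $\mathbf b=(G_1^{-1}\otimes M)(\Re\bar y_d;\Im\bar y_d;0;0)$, where $G_1$ is a nonzero multiple of an orthogonal matrix. His ASSS iteration is

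$$
\begin{aligned}
(\alpha I+\mathcal M)\mathbf x^{(k+\frac12)}&=(\alpha I-\mathcal G\mathcal K)\mathbf x^{(k)}+\mathbf b,\\
(\alpha I+\mathcal K)\mathbf x^{(k+1)}&=(\alpha I+\mathcal G\mathcal M)\mathbf x^{(k+\frac12)}-\mathcal G\mathbf b .
\end{aligned}
$$

If $\mathcal G$ is read as the imaginary unit, this is the MHSS iteration of Bai, Benzi and Chen [2]. It converges for every $\alpha>0$. For bilinear elements on a uniform mesh, the recommended shift is $\alpha^*=h^2/3$, and the bound of [1] gives a convergence factor of at most $\sqrt{10}/4$ for all $h$, $\nu$ and $\omega$. Salkuyeh and Pourbagher [3] later gave another unconditionally convergent splitting for the same problem.

The stationary method tested in [1] is an inexact version, IASSS, in which global CG reduces each inner residual by the factor $\varepsilon=10^{-4}$. It needs between 40 and 57 iterations for $h=2^{-5},2^{-6},2^{-7}$, but no convergence theorem is given for it.

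For inexact HSS iterations, Bai, Golub and Ng [4, 5] gave sufficient conditions on the inner tolerances. Bai and Rozložník [6] studied the effect of inexact solves on convergence and attainable accuracy. These are upper estimates, and they do not decide whether the errors that CG actually makes on ordinary data are harmful.

A lower bound for the actual algorithm meets three difficulties. An outer step is a nonlinear, discontinuous function of the residual. CG can overshoot its tolerance by any amount. On a finite spectrum, the CG polynomial can also vanish at the very eigenvalues where the residual is growing.

In this paper we prove such a bound, valid at every outer step and for almost all data. We know of no earlier bound of this kind for an alternating splitting iteration. Assume the setting of the abstract, with $h$ below an absolute constant and an initial residual that has no vanishing sine component.

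- For $\alpha=\alpha^*$, IASSS diverges as soon as $\varepsilon\eta/h^2$ exceeds an absolute constant (Theorem 1). This covers the desired state used in [1] (Corollary 1).
- The order $h^2/\eta$ of this tolerance threshold and the order of the growth factor are both sharp (Proposition 1).
- For fixed $\varepsilon$ and $\eta$, no choice of $\alpha$ restores a mesh-independent convergence factor (Theorem 2).

The constants in these results are large, so they say nothing about the meshes tested in [1]. We therefore also exhibit a particular desired state for which IASSS diverges at $h=2^{-7}$ with parameters taken from those tests.

Some of our tools have known antecedents. Potential theory on discrete spectra was applied to CG by Beckermann and Kuijlaars [7]. The comparison of logarithmic sums of polynomials with logarithmic integrals goes back to Koosis [8]. Our proof of such a comparison uses an analogue of Mahler's discriminant inequality [9] and a damping device from work on Lehmer's problem [10]. Discretizing a potential by cells of equal mass is standard; see [11].

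Throughout, $\|\cdot\|$ is the Euclidean norm, $|E|$ is the Lebesgue measure of a set $E$, and $\log^+x=\max(\log x,0)$. The geometric mean of $a_1,\dots,a_n$ is written $\mathrm{GM}(a_s)$. The symbols $O$ and $o$ refer to $N=1/h\to\infty$, and their constants are absolute.

Section 2 describes the action of IASSS on each eigenvector. Section 3 estimates geometric means of polynomials over the spectrum. Section 4 proves the main results, Section 5 gives the explicit example, and Section 6 concludes.

## 2 The IASSS iteration on the model problem

From now on $\Omega=(0,1)^2$, the elements are bilinear on a uniform mesh of size $h=1/N$, and arithmetic is exact. We assume $0<\varepsilon<1$ and $0<\nu\le1$, so that $\eta\le1$.

**Algorithm 1. IASSS [1].** For $k=0,1,2,\dots$:

1. Compute $\mathbf r^{(k)}=\mathbf b-\mathcal B\mathbf x^{(k)}$.
2. Solve $(\alpha I+\mathcal M)\delta=\mathbf r^{(k)}$ approximately, and set $\mathbf x^{(k+\frac12)}=\mathbf x^{(k)}+\delta$.
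3. Compute $\mathbf r^{(k+\frac12)}=\mathbf b-\mathcal B\mathbf x^{(k+\frac12)}$.
4. Solve $(\alpha I+\mathcal K)\delta'=-\mathcal G\mathbf r^{(k+\frac12)}$ approximately, and set $\mathbf x^{(k+1)}=\mathbf x^{(k+\frac12)}+\delta'$.

Steps 2 and 4 use global CG without a preconditioner, which is ordinary CG on the stacked vectors. It starts from zero and stops at the first iterate whose relative residual is at most $\varepsilon$.

For $1\le j\le N-1$, put $c_j=\cos(j\pi h)$ and $\varphi_j=\sqrt{2h}\,(\sin(jr\pi h))_{r=1}^{N-1}$. The vectors $\varphi_{jl}=\varphi_j\otimes\varphi_l$, called modes, form an orthonormal eigenbasis of both $M$ and $K$. The eigenvalues are

$$
\mu_{jl}=\frac{h^2}{9}(2+c_j)(2+c_l)\in\Big(\frac{h^2}9,h^2\Big),\qquad
\lambda_{jl}=3-\frac13(1+2c_j)(1+2c_l)\in(0,4). \tag{2}
$$

The smallest eigenvalue of $K$ is $\lambda_{11}=\frac43(1-c_1)(2+c_1)$, and $4h^2\le\lambda_{11}\le2\pi^2h^2$.

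Every residual has an expansion $\mathbf r=\sum \mathbf r_{jl}\otimes\varphi_{jl}$ with sine components $\mathbf r_{jl}\in\mathbb R^4$. We set

$$
\beta=\min_{j,l}\|\mathbf r^{(0)}_{jl}\|.
$$

Thus $\beta>0$ unless $\mathbf r^{(0)}$ lies in a finite union of proper subspaces.

Fix an outer step. There are real polynomials $t_1,t_2$, depending on the current residual, such that

$$
\delta=(I_4\otimes t_1(M))\mathbf r^{(k)},\qquad \delta'=-(G\otimes t_2(K))\mathbf r^{(k+\frac12)}.
$$

The corresponding CG residual polynomials are

$$
p(\mu)=1-(\alpha+\mu)t_1(\mu),\qquad q(\lambda)=1-(\alpha+\eta\lambda)t_2(\lambda).
$$

We use two standard facts [12]. First, the zeros of $p$ and $q$ are real and lie between the extreme eigenvalues of $M$ and $K$, respectively. Second, for a matrix with condition number at most $\kappa$, the number of CG steps is at most

$$
1+\tfrac12\sqrt\kappa\,\log(2\sqrt\kappa/\varepsilon). \tag{3}
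$$

We may take $\kappa=9$ in Step 2 and $\kappa=N^2$ in Step 4.

**Lemma 1.** *Consider a mode with eigenvalues $\mu,\lambda$. The two half-steps multiply the norm of its residual component by $|f_1|$ and $|f_2|$, where*

$$
f_1=1-t_1(\mu)(\mu+i\eta\lambda),\qquad f_2=1+it_2(\lambda)(\mu+i\eta\lambda).
$$

*With $\tau=h^2/45$ and $Q(\lambda)=1-\eta\lambda t_2(\lambda)$, we have*

$$
|f_1|\ge\frac{\eta\lambda}{\alpha+h^2}\max\{|1-p(\mu)|,\tau\},\qquad |f_2|\ge\max\{|Q(\lambda)|,\tau\}. \tag{4}
$$

*Proof.* The component is multiplied by $I-t_1(\mu I+\eta\lambda G)$ and then by $I+t_2G(\mu I+\eta\lambda G)$. The first claim follows because $\|(aI+bG)v\|=|a+ib|\,\|v\|$ for real $a,b$.

Put $z=\mu+i\eta\lambda$, so that $|z|\le5$. Since $t_1$ and $t_2$ are real,

$$
|f_1|=|z|\,|z^{-1}-t_1|\ge\frac{\eta\lambda}{|z|}\ge\frac{\eta\lambda\,\tau}{\alpha+h^2},\qquad
|f_2|=|z|\,|z^{-1}+it_2|\ge\frac{\mu}{|z|}\ge\tau .
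$$

Finally, $|\Im f_1|=\eta\lambda|1-p(\mu)|/(\alpha+\mu)$ and $\Re f_2=Q(\lambda)$. ∎

In particular, IASSS never annihilates a nonzero component. The next lemma holds however far CG overshoots its tolerance.

**Lemma 2.** *Suppose that $\alpha\le\eta$ and $\mathbf r^{(k+\frac12)}\ne0$, and that CG takes $d$ steps in Step 4. Then $Q$ has degree $d\ge1$, and its leading coefficient has modulus at least $\varepsilon/10$.*

*Proof.* Put $\hat{\mathcal K}=I_4\otimes K$ and $A=\alpha I+\eta\hat{\mathcal K}$. Let $v_j=q_j(\hat{\mathcal K})v_0$ be the inner residuals, $s_j$ the search directions, and $\gamma_j=\|v_j\|^2/(s_j^TAs_j)$ the step lengths. By the CG recurrences, $q_j$ has degree $j$ and leading coefficient

$$
a_j=(-\eta)^j\gamma_0\cdots\gamma_{j-1}.
$$

The vector $v_j-s_j$ is $A$-orthogonal to $s_j$. Hence $s_j^TAs_j\le v_j^TAv_j$, and

$$
\eta\gamma_j\ge\frac{\eta}{\alpha+4\eta}\ge\frac15 .
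$$

The residual $v_j$ is orthogonal to $v_0,\hat{\mathcal K}v_0,\dots,\hat{\mathcal K}^{j-1}v_0$. Therefore $q_j/a_j$ minimizes $\|C(\hat{\mathcal K})v_0\|$ over monic polynomials $C$ of degree $j$. The monic Chebyshev polynomials of $[0,4]$ are bounded by $2$ on that interval, so

$$
\|v_j\|\le2|a_j|\,\|v_0\|.
$$

Since $\varepsilon<1$, we have $d\ge1$. The stopping test failed at step $d-1$, so $|a_{d-1}|>\varepsilon/2$, and hence $|a_d|\ge\varepsilon/10$. The difference $Q-q=\alpha t_2$ has degree $d-1$, so $a_d$ is also the leading coefficient of $Q$. ∎

## 3 Geometric means over the spectrum

It is convenient to use the variable $y=2-\lambda\in(-2,2)$. For $z=w+1/w$ with $0<|w|\le1$, put $g(z)=-\log|w|\ge0$. Let $\sigma_\rho$ be the probability measure with density $\pi^{-1}(4\rho^2-y^2)^{-1/2}$ on $(-2\rho,2\rho)$. For $0<\rho\le1$, Jensen's formula gives

$$
\int\log|z-y|\,d\sigma_\rho(y)=\log\rho+g(z/\rho)\ge\log\rho+g(z). \tag{5}
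$$

The inequality holds because the sublevel sets of $g$ are convex and contain the origin.

By (5), the geometric mean of the modulus of a polynomial with respect to $\sigma_1$ is at least the modulus of its leading coefficient. We need a substitute for $\sigma_1$ that is supported on the spectrum and works for degrees up to order $N\log N$. The $N-1$ modes with a fixed $l$ are too few, so we use both indices.

**Lemma 3.** *Let $N$ be sufficiently large and $n=\lceil N^{7/6}\rceil$. There are $n$ distinct modes, depending only on $N$, with eigenvalues $\mu_s$ and $\lambda_s=2-y_s$, that have the following properties.*

*(a) For every complex $z$ outside $Y=\{y_1,\dots,y_n\}$,*

$$
\sum_{s=1}^n\log|z-y_s|\ge n\,g(z)-2\log^+\frac1{\operatorname{dist}(z,Y)}-O(\log N).
$$

*(b) $\mathrm{GM}(\lambda_s)\ge0.9$.*

*(c) A union $E$ of $J$ intervals contains at most $n\sqrt{|E|/3}+2J$ of the points $y_s$.*

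*(d) If $|y_s+1|\ge2h^{1/2}$, then $\mu_s/h^2=(4+y_s)/6+O(h^{1/2})$.*

*Proof.* **The cells.** Put $\Delta=N^{-6/5}$ and

$$
\sigma=\frac1\Delta\int_{1-2\Delta}^{1-\Delta}\sigma_\rho\,d\rho .
$$

We first show that $\sigma\le6\sigma_1$. Write $u=|y|/2$, and note that $\rho+u\ge(1+u)/2$. If $1-u\ge4\Delta$, then also $\rho-u\ge(1-u)/2$, and the ratio of the two densities is at most $2$. If $1-u<4\Delta$, the average over $\rho$ of $(\rho-u)^{-1/2}\mathbf 1_{\rho>u}$ is at most $2\Delta^{-1/2}\le4(1-u)^{-1/2}$. The ratio is then at most $4\sqrt2<6$.

Divide the support of $\sigma$ into consecutive intervals $I_1,\dots,I_n$ of mass $1/n$, and write $y=2\cos\theta$. On this support $\sin\theta\ge N^{-3/5}$. Since $d\sigma_1=d\theta/\pi$, each cell has angular length at least $\pi/(6n)$.

Fix a cell and let $\theta$ be its angular midpoint. For large $N$, the cell contains the interval with centre $2\cos\theta$ and radius $\sin\theta/(4n)$. In particular, its length exceeds $2h^2$.

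**A mode in each cell.** Put $\xi=1+2\cos\theta$. Choose $j$ so that

$$
j\pi h\in[\theta-2\pi h,\theta-\pi h]\ \text{ if }\xi\ge0,\qquad
j\pi h\in[\theta+\pi h,\theta+2\pi h]\ \text{ if }\xi<0 .
$$

Then $1\le j\le N-1$. The number $A=1+2c_j$ satisfies $0\le\xi/A<1$ and $|A-\xi|=O(h\sin\theta)$.

Define $\phi\in(0,2\pi/3]$ by $(1+2\cos\phi)/3=\xi/A$. Then $\frac23|A|(1-\cos\phi)=|A-\xi|$, so

$$
|A|\phi^2=O(h\sin\theta). \tag{6}
$$

Take $l=\lceil\phi/(\pi h)\rceil$, which lies in $[1,N-1]$, and put $y_s=2-\lambda_{jl}$. Using (2), (6) and $|A|\le3$, we obtain

$$
|y_s-2\cos\theta|=\tfrac23|A|\,|c_l-\cos\phi|\le\tfrac23|A|\,\pi h(\phi+\pi h)=O\big(h^{3/2}\sqrt{\sin\theta}\big).
$$

The last expression is $O(N^{-6/5}\sin\theta)=o(\sin\theta/n)$. Hence $y_s$ lies in the interior of its cell, and the chosen modes are distinct.

**Proof of (d).** If $|y_s+1|\ge2h^{1/2}$, then $|A|\ge|\xi|\ge h^{1/2}$. By (6), $c_l=1-O(h^{1/2})$. Also $2c_j=y_s+O(h)$, and (d) follows from (2).

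**Proof of (a).** Let $H(y)=\log\max\{|z-y|,h^2\}$. On $[-2,2]$ this function has at most two monotone pieces, each with oscillation at most $\log(1+4N^2)$. Comparing $H(y_s)$ with the mean of $H$ over $I_s$, and using (5), gives

$$
\sum_sH(y_s)\ge n\int H\,d\sigma-2\log(1+4N^2)\ge n\,g(z)+n\log(1-2\Delta)-O(\log N).
$$

Here $n\Delta\to0$. Because the cells are longer than $2h^2$, at most two points $y_s$ satisfy $|z-y_s|<h^2$. For each of them, $H(y_s)\le0$, so

$$
\log|z-y_s|\ge H(y_s)-\log^+\frac1{\operatorname{dist}(z,Y)}.
$$

For all other points, $\log|z-y_s|=H(y_s)$. This proves (a).

**Proof of (b).** Apply (a) at $z=2$, where $\operatorname{dist}(z,Y)\ge2\Delta$. It gives $\sum_s\log\lambda_s\ge-O(\log N)$.

**Proof of (c).** Among sets of a given length $|E|\le4\rho$, the measure $\sigma_\rho$ is largest for two equal intervals at the ends of its support. Therefore

$$
\sigma_\rho(E)\le\frac2\pi\arccos\Big(1-\frac{|E|}{4\rho}\Big)\le\sqrt{\frac{|E|}{4\rho}}.
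$$

The final bound is trivial if $|E|>4\rho$. Thus $\sigma(E)\le\sqrt{|E|/3}$. Each interval of $E$ meets the interiors of at most two cells that it does not contain, and (c) follows. ∎

These $n$ modes are fixed for the rest of the paper. A polynomial can vanish at some $y_s$, so its geometric mean over $Y$ can be zero. The next lemma shows that the small floor $\tau$ in (4) is enough to restore Jensen's bound, up to a constant factor.

**Lemma 4.** *Let $N$ be sufficiently large. Every real polynomial $P$ of degree $1\le d\le2N\log N$, with leading coefficient $a$, satisfies*

$$
\mathrm{GM}\big(\max\{|P(y_s)|,\tau\}\big)\ge\tfrac23\min\{1,|a|\}.
$$

*Proof.* Let $z_1,\dots,z_d$ be the zeros of $P+i\tau$. None of them is real. Write $z_u=w_u+1/w_u$ with $0<|w_u|<1$, and put $\Gamma=\sum_ug(z_u)\ge0$. We shall show that, on average, these zeros are not very close to the real axis.

Since $P$ is real, $P(\bar z_u)+i\tau=2i\tau$. Factoring the left side and multiplying over $u$ gives

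$$
\prod_u|\Im z_u|\ \prod_{u\ne v}|\bar z_u-z_v|=\Big(\frac{\tau}{|a|}\Big)^d, \tag{7}
$$

where the second product is over ordered pairs.

Put $r=d/(d+1)$. For $|x|\le1$ we have

$$
|1-rx|^2-r|1-x|^2=(1-r)(1-r|x|^2)\ge0 .
$$

Together with $|\bar w_u-w_v|\le|1-w_uw_v|$, this yields

$$
|\bar z_u-z_v|=\frac{|\bar w_u-w_v|\,|1-\bar w_uw_v|}{|w_uw_v|}\le\frac{D_{uv}}{r|w_uw_v|},
\qquad D_{uv}=|1-rw_uw_v|\,|1-r\bar w_uw_v|.
$$

With $S_j=\sum_uw_u^j$, the series for the logarithm gives

$$
\sum_{u,v}\log D_{uv}=-\sum_{j\ge1}\frac{r^j}{j}\big(\Re(S_j^2)+|S_j|^2\big)\le0 .
$$

Moreover, $D_{uu}\ge(d+1)^{-2}$ and $r^{-d}\le e$. Consequently

$$
\prod_{u\ne v}|\bar z_u-z_v|\le e^{2(d-1)\Gamma}\big(e(d+1)^2\big)^d .
$$

We also have $|\Im z_u|\le1/|w_u|$, and therefore $\log^+(1/|\Im z_u|)\le-\log|\Im z_u|+g(z_u)$. Combining these bounds with (7) and $\tau=h^2/45$, we find

$$
\sum_u\log^+\frac1{|\Im z_u|}\le d\log|a|+2d\,\Gamma+O(d\log N).
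$$

Now apply Lemma 3(a) at each $z_u$, using $\operatorname{dist}(z_u,Y)\ge|\Im z_u|$:

$$
\begin{aligned}
\sum_s\log|P(y_s)+i\tau|&=n\log|a|+\sum_u\sum_s\log|z_u-y_s|\\
&\ge(n-2d)\log|a|+(n-4d)\Gamma-O(d\log N).
\end{aligned}
$$

Since $d\log N=o(n)$, the right side is at least $n\log\min\{1,|a|\}-o(n)$. The lemma follows from $\max\{|P|,\tau\}\ge|P+i\tau|/\sqrt2$ and $1/\sqrt2>2/3$. ∎

For the mass solve we need to know that CG cannot leave many of the selected modes almost untouched. This follows from the fact that its residual polynomial has only real zeros.

**Lemma 5.** *Let $N$ be sufficiently large. Let $p$ be a real polynomial of degree between $1$ and $4\log N$, all of whose zeros lie in $[h^2/9,h^2]$. Then*

$$
\mathrm{GM}\big(\max\{|1-p(\mu_s)|,\tau\}\big)\ge2\cdot10^{-4}.
$$

*Proof.* Put $F(u)=\log|p(h^2u)|$. The zeros $u_j$ of $p(h^2u)$ divide $[1/9,1]$ into intervals, each of which has a zero as an endpoint. On such an interval of length $L$,

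$$
F''(u)=-\sum_j(u-u_j)^{-2}\le-L^{-2}.
$$

Thus $F$ has at most two monotone pieces there. On either piece, $|F(u)-F(u')|\ge(u-u')^2/(2L^2)$.

Let $0<t\le1/2$. The condition $|1-p(h^2u)|\le t$ confines $F(u)$ to an interval of length $\log\frac{1+t}{1-t}\le2.2t$. It therefore confines $u$ to $O(\log N)$ intervals of total length at most $2\cdot\frac89\sqrt{4.4t}\le4\sqrt t$.

By Lemma 3(d), the points $y_s$ with $|1-p(\mu_s)|\le t$ lie in a union of $O(\log N)$ intervals of total length at most

$$
24\sqrt t+O(h^{1/2}\log N).
$$

This union includes the exceptional interval $|y+1|<2h^{1/2}$.

Let $\Phi(t)$ be the fraction of indices $s$ with $|1-p(\mu_s)|\le t$. Lemma 3(c) gives

$$
\Phi(t)\le\min\{1,3t^{1/4}\}+O(N^{-1/5}),
$$

and this bound is trivial for $t>1/2$. Hence

$$
-\frac1n\sum_s\log\max\{|1-p(\mu_s)|,\tau\}\le\int_\tau^1\Phi(t)\frac{dt}t\le4+\log81+o(1).
$$

Since $e^{-4}/81>2\cdot10^{-4}$, the lemma follows. ∎

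## 4 Divergence of the IASSS iteration

The behaviour of the iteration is governed by

$$
\chi=\frac{\varepsilon\eta}{\alpha+h^2}.
$$

For $\alpha=\alpha^*$ this equals $\frac34\varepsilon\eta/h^2$.

**Theorem 1.** *There is an absolute constant $N_0$ with the following property. Under the assumptions of Section 2, let $N\ge N_0$, $\alpha>0$ and $\chi\ge1$. Then Algorithm 1 satisfies*

$$
\|\mathbf r^{(k)}\|\ge\beta\,(10^{-5}\chi)^k,\qquad k=0,1,2,\dots
$$

*In particular, if $\chi>10^5$, the iteration diverges for every initial residual with no vanishing sine component.*

*Proof.* We may assume $\beta>0$. By Lemma 1, all components then remain nonzero at every half-step.

The condition $\chi\ge1$ implies $\alpha\le\eta$ and $\varepsilon\ge h^2$. By (3), for large $N$ every outer step has

$$
1\le\deg p\le4\log N,\qquad 1\le\deg Q\le2N\log N .
$$

Take geometric means in (4) over the modes of Lemma 3. Lemmas 3(b) and 5 give

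$$
\mathrm{GM}(|f_1|)\ge0.9\cdot2\cdot10^{-4}\,\frac{\eta}{\alpha+h^2}.
$$

Lemma 2 and Lemma 4, applied to $P(y)=Q(2-y)$, give

$$
\mathrm{GM}(|f_2|)\ge\frac23\cdot\frac{\varepsilon}{10}.
$$

The product of these bounds exceeds $10^{-5}\chi$. The polynomials change from one outer step to the next, but the selected modes do not. Hence, for every $k$,

$$
\mathrm{GM}\big(\|\mathbf r_s^{(k+1)}\|\big)\ge10^{-5}\chi\ \mathrm{GM}\big(\|\mathbf r_s^{(k)}\|\big).
$$

This geometric mean is at least $\beta$ at $k=0$, and it never exceeds $\|\mathbf r^{(k)}\|$. ∎

**Remark 1.** Solving the mass system exactly does not help. In that case Lemma 1 holds with $p=0$, Lemma 5 is not needed, and $10^{-5}$ can be replaced by $0.06$.

**Remark 2.** The proof uses only the relations $G^T=-G$ and $G^2=-I$. It therefore also applies to inexact MHSS for $(M+i\eta K)x=b$, with the same $M$ and $K$, when implemented as in Algorithm 1.

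The desired state in [1] is $y_d(x_1,x_2)=\psi(x_1)\psi(x_2)$, where $\psi(x)=\max(1-2x,0)^2$. We check that Theorem 1 applies to it.

**Corollary 1.** *Let $\bar y_d$ contain the values of this function at the interior nodes. Let $\mathbf x^{(0)}=0$ and $\alpha=\alpha^*$, and fix $\nu\in(0,1]$, $\omega$ and $\varepsilon\in(0,1)$. For all sufficiently small $h$ and all $k$,*

$$
\frac{\|\mathbf r^{(k)}\|}{\|\mathbf r^{(0)}\|}\ge h^8\Big(\frac{3\,\varepsilon\eta}{4\cdot10^{5}h^2}\Big)^k .
$$

*Thus Algorithm 1 diverges on every sufficiently fine mesh. Its relative residual after five iterations already tends to infinity as $h\to0$.*

*Proof.* We use the classical positivity of sine sums with convex coefficients. Let $N\ge6$. Put $\psi_r=\psi(rh)$ for $r\ge1$, and $e_l=\psi_{l-1}-2\psi_l+\psi_{l+1}$ for $l\ge2$. Then $e_l\ge0$, $e_2=8h^2$ and $\psi_r=\sum_{l\ge2}e_l\max(l-r,0)$. For $\theta=j\pi h$,

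$$
\sum_{r\ge1}\psi_r\sin r\theta=\sum_{l\ge2}e_l\,\frac{l\sin\theta-\sin l\theta}{4\sin^2(\theta/2)}\ge e_2\sin\theta\ge16h^3,
$$

because $|\sin l\theta|\le l\sin\theta$.

The vector $(\psi_r)_{r=1}^{N-1}$ has norm at most $h^{-1/2}$. Each of its coefficients in the basis $\varphi_j$ is therefore at least $16h^4$ times its norm. Taking the tensor square and multiplying by $M$, whose condition number is at most $9$, gives $\beta\ge h^8\|\mathbf b\|$. Now apply Theorem 1. ∎

One can make $\chi$ small by taking a large shift, but this slows down the smoothest mode.

**Theorem 2.** *Under the assumptions of Section 2, let $N\ge N_0$ and $Ch^2<\varepsilon\eta$, where $C=3\cdot10^6$. For every $\alpha>0$ and every $k$,*

$$
\|\mathbf r^{(k)}\|\ge\beta\Big(1-\frac{Ch^2}{\varepsilon\eta}\Big)^k .
$$

*Proof.* If $\chi\ge10^5$, the claim follows from Theorem 1. Otherwise

$$
\alpha>10^{-5}\varepsilon\eta-h^2>\tfrac{29}{30}10^{-5}\varepsilon\eta>29h^2 .
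$$

Assume $\beta>0$ and consider the mode $(1,1)$. The polynomial $p$ is a product of factors $1-(\alpha+\mu)/(\alpha+\mu')$ with $\mu'\in[h^2/9,h^2]$. Each factor has modulus at most one at $\mu_{11}$, so $0\le t_1(\mu_{11})\le2/\alpha$.

All zeros of $q$ are at least $\lambda_{11}$, and $q(-\alpha/\eta)=1$. Hence $0\le q(\lambda_{11})\le1$ and $0\le t_2(\lambda_{11})\le1/\alpha$. Taking real parts in Lemma 1 gives, at every step,

$$
|f_1f_2|\ge\Big(1-\frac{2h^2}\alpha\Big)\Big(1-\frac{2\pi^2h^2}{\alpha}\Big)\ge1-\frac{22h^2}{\alpha}\ge1-\frac{Ch^2}{\varepsilon\eta}. \qquad∎
$$

To show that Theorem 1 has the right order, we record a perturbation bound of the standard type in [4].

**Proposition 1.** *Under the assumptions of Section 2, with $\alpha=\alpha^*$,*

$$
\|\mathbf r^{(k+1)}\|\le\Big(\frac{\sqrt{10}}4+9\varepsilon+48\chi\Big)\|\mathbf r^{(k)}\|.
$$

*Proof.* Put

$$
U=(\alpha I-\mathcal G\mathcal K)(\alpha I+\mathcal M)^{-1},\qquad V=(\alpha I+\mathcal G\mathcal M)(\alpha I+\mathcal K)^{-1}.
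$$

Let $\mathbf e_1$ and $-\mathcal G\mathbf e_2$ be the final inner residuals in Steps 2 and 4. Then

$$
\mathbf r^{(k+\frac12)}=U\mathbf r^{(k)}+(I-U)\mathbf e_1,\qquad
\mathbf r^{(k+1)}=V\mathbf r^{(k+\frac12)}+(I-V)\mathbf e_2 .
$$

On each mode, $\mu/\alpha\in[1/3,3]$. It follows that

$$
\frac{|\alpha+i\mu|}{\alpha+\mu}\le\frac{\sqrt{10}}4,\qquad \frac{|\mu+i\eta\lambda|}{\alpha+\eta\lambda}\le3 .
$$

These give $\|VU\|\le\sqrt{10}/4$, $\|V(I-U)\|\le3$ and $\|I-V\|\le3$. Thus

$$
\|\mathbf r^{(k+1)}\|\le\frac{\sqrt{10}}4\|\mathbf r^{(k)}\|+3\|\mathbf e_1\|+3\|\mathbf e_2\|. \tag{8}
$$

By (2), $6(\alpha+\mu_{jl})/h^2-\lambda_{jl}=2(1+c_j)(1+c_l)\ge0$. Hence $\|U\|$ and $\|I-U\|$ are at most $1+6\eta/h^2$. The stopping tests now give

$$
\|\mathbf e_1\|\le\varepsilon\|\mathbf r^{(k)}\|,\qquad \|\mathbf e_2\|\le2\varepsilon(1+6\eta/h^2)\|\mathbf r^{(k)}\|.
$$

Substitute these into (8). ∎

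**Remark 3.** Let $\alpha=\alpha^*$, $N\ge N_0$, $\varepsilon\le10^{-2}$ and $\beta>0$. The iteration converges if $\chi\le2\cdot10^{-3}$ and diverges if $\chi>10^5$. For $\chi\ge1$,

$$
10^{-5}\chi\le\liminf_{k\to\infty}\|\mathbf r^{(k)}\|^{1/k}\le\limsup_{k\to\infty}\|\mathbf r^{(k)}\|^{1/k}\le58\chi .
$$

The proof of the upper bound allows arbitrary inner residuals of the permitted size. In this range, CG is therefore as harmful as the worst admissible inner solver, up to a constant factor per step, for almost all data.

**Remark 4.** The instability comes from measuring the second inner residual against $\|\mathbf r^{(k+\frac12)}\|$, which can be of order $(\eta/h^2)\|\mathbf r^{(k)}\|$. Suppose that Step 4 is instead continued until its residual is at most $\varepsilon\|\mathbf r^{(k)}\|$. For $\alpha=\alpha^*$, inequality (8) then gives the mesh-independent factor $\sqrt{10}/4+6\varepsilon$ on the model problem.

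## 5 An explicit example

For $h=2^{-7}$, $\nu=10^{-2}$ and $\varepsilon=10^{-4}$, the tests in [1] report 57 iterations at each tested frequency $\omega\le1$. With these parameters and a different desired state, Algorithm 1 diverges.

**Proposition 2.** *Let $N\ge128$, $\nu=10^{-2}$, $|\omega|\le1$, $\varepsilon=10^{-4}$, $\alpha=\alpha^*$ and $\mathbf x^{(0)}=0$. For $\bar y_d=\varphi_{N-1,3}+\sqrt3\,\varphi_{N-2,2}$, Algorithm 1 satisfies*

$$
\|\mathbf r^{(k+\frac32)}\|\ge1.05\,\|\mathbf r^{(k+\frac12)}\|,\qquad k=0,1,2,\dots
$$

*Proof.* Only the two modes in $\bar y_d$ occur. Number them $1$ and $2$ in the order written, and put $u_j=\mu_j/\alpha$ and $\Lambda_j=\eta\lambda_j/\alpha$. We have $0.0995\le\eta\le0.1$. Formula (2) gives $|u_j-1|\le10^{-3}$, $\Lambda_2\ge19500$ and

$$
D:=\Lambda_1-\Lambda_2=4\eta N^2\sin^2(\pi h)(2\cos\pi h-1)\in[3.92,3.95].
$$

The mass solve takes one or two steps. In either case, $\alpha t_1(\mu_j)$ lies between $1/(1+u_1)$ and $1/(1+u_2)$. Hence, on both modes,

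$$
0.999\le 2|f_1|/\Lambda_2\le1.001. \tag{9}
$$

Let $s$ be the fraction of $\|\mathbf r^{(k+\frac12)}\|^2$ carried by mode 1. We prove by induction that $0.2\le s\le0.3$, that is, $1/4\le s/(1-s)\le3/7$. For $k=0$ this ratio is within one percent of $1/3$.

Assume the claim at step $k$, and put $R=1+\Lambda_2+sD$. One CG step in Step 4 gives $\alpha t_2=1/R$. Its relative residual is

$$
\frac{D\sqrt{s(1-s)}}{R}\le\frac{3.95\sqrt{0.21}}{19500}<10^{-4},
$$

so CG stops. The factors $f_2$ on the two modes are

$$
\frac{1-(1-s)D+iu_1}{R}\qquad\text{and}\qquad\frac{1+sD+iu_2}{R}. \tag{10}
$$

By (9) and (10), the next value of $s/(1-s)$ is within one percent of

$$
\frac{(1-s)D^2-2D+2/(1-s)}{sD^2+2D+2/s}.
$$

On the given ranges, the numerator and denominator both decrease in $s$ and increase in $D$. They lie in $[5.7,7.1]$ and $[19.1,21.1]$, respectively. The new ratio therefore lies in $[0.26,0.38]$, which completes the induction.

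Finally, (9) and (10) give

$$
\frac{\|\mathbf r^{(k+\frac32)}\|^2}{\|\mathbf r^{(k+\frac12)}\|^2}\ge0.249\,\big(1.998+s(1-s)D^2\big)\ge0.249\,(1.998+0.16\cdot3.92^2)>1.05^2. \qquad∎
$$

## 6 Conclusion

The unconditional convergence of ASSS does not extend to IASSS with unpreconditioned CG and a fixed inner tolerance. On the two-dimensional model problem with the recommended shift, the tolerance must be $O(h^2/\eta)$ as $h\to0$. This is necessary for almost all data, including the desired state of [1]. At a fixed tolerance, a different shift can at best replace divergence by a convergence factor that tends to one as the mesh is refined.

The proofs assume exact arithmetic and use the common eigenbasis of $M$ and $K$. They do not cover inner iterations preconditioned by incomplete Cholesky factors, or the use of ASSS as a preconditioner for FGMRES. We have not estimated $N_0$ or optimized the constants.
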